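\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Principal Component Projection with Arbitrary Convex Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component projection (PCP) can be reduced to ridge regressions or to products with $A^\top A$. We ask whether another kind of regression does better. An algorithm may minimize any convex function $F(x,Ax)$, chosen adaptively. The minimizer is exact if $F$ is smooth and strongly convex, and has any requested positive tolerance otherwise. We consider $(\gamma,\epsilon)$-approximate PCP with $\|A\|\le1$, a threshold $\lambda\le 1/2$, no eigengap assumption, and an output of norm at most twice that of the input. We prove that, in sufficiently large dimension, a randomized algorithm with $r$ such regressions and $m$ products needs
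$$
r+2\sqrt{\lambda(1-\lambda)}\,m\ \ge\ (1-o(1))\,\frac{2(1-\lambda)}{\gamma}\log\frac1\epsilon
\qquad(\gamma,\epsilon\to0).
$$
Products alone attain this bound, and for $\lambda<1/2$ so do ridge regressions alone. Thus, to leading order, no convex loss or penalty improves on these two tools. The same bound holds for deterministic algorithms that globally minimize coercive, lower semicontinuous nonconvex functions. When randomness and nonconvexity are both allowed, one regression suffices in exact real arithmetic.
\end{abstract}

\section{Introduction}
Given a matrix $A$, a vector $\chi$ and a threshold $\lambda$, principal component projection (PCP) asks for the component of $\chi$ in the span of the eigenvectors of $A^\top A$ with eigenvalues at least $\lambda$. In the approximate problem, eigenvalues within a factor $1\pm\gamma$ of $\lambda$ may be treated loosely, and an error $\epsilon$ is allowed elsewhere.

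Frostig, Musco, Musco and Sidford \cite{FMMS} showed that $O(\gamma^{-2}\log(1/\epsilon))$ calls to a ridge regression solver suffice, so that no eigenvector has to be computed. Allen-Zhu and Li \cite{AL} reduced the count to $O(\gamma^{-1}\log(1/(\gamma\epsilon)))$; see also \cite{MMS}. These methods use ridge regression to widen the spectrum around $\lambda$ and then apply a polynomial approximation of the step function. Farnham, Shen and Suter \cite{FSS} asked whether ridge regression should be replaced by an operation that is cheaper, or steeper at $\lambda$. They found the best replacements among admissible polynomials of degree one and two, and compared them with ridge regression as $\lambda$ varies.

We study their question without fixing the form of the algorithm or of the regression. A black-box reduction could just as well call the lasso, weighted or constrained least squares, or logistic regression. Each of these minimizes a convex function of the pair $(x,Ax)$. Its solution is generally nonlinear in the data and is not of the form $f(A^\top A)\chi$, so lower bounds from approximation theory do not apply to it. Nor is it clear how much one accurate solution reveals about $A$. We shall see that a single \emph{nonconvex} regression can reveal the whole matrix.

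Our contributions are listed below. They concern $\|A\|\le1$, $\lambda\le1/2$ and small $\gamma,\epsilon$. The lower bounds hold in large dimension, for outputs of norm at most $2\|\chi\|$, and with no eigengap promised.
\begin{itemize}
\item We determine the complexity of PCP with convex regressions and products, including the leading constant (Theorem~\ref{thm:main}). It is $2(1-\lambda)\gamma^{-1}\log(1/\epsilon)$ regressions, where a product counts as $2\sqrt{\lambda(1-\lambda)}$ of a regression. The lower bound covers adaptive randomized algorithms and puts no limit on the conditioning of the regressions.

\item We deduce when regression should be replaced by a polynomial: exactly when one regression costs more than $1/(2\sqrt{\lambda(1-\lambda)})$ products (Corollary~\ref{cor:cost}). Mixing the two gains nothing to leading order.

\item We identify the role of convexity. The lower bound survives for deterministic algorithms with nonconvex regressions (Theorem~\ref{thm:det}), and it fails completely for randomized ones (Theorem~\ref{thm:one}).
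\end{itemize}

For algorithms that use only products, reductions to polynomial approximation are known. They go back to Nemirovsky \cite{Nem} in the deterministic case. For randomized algorithms see \cite{BHSW,CDLLN} and, for general matrix functions, \cite{DEM}. Best polynomial approximation of the step function was analyzed by Eremenko and Yuditskii \cite{EY07,EY11}, and our upper bounds are of this classical kind. Jin and Sidford \cite{JS} obtain PCP from polylogarithmically many systems with matrices of the form $(A^\top A-\lambda I)^2+\mu I$. These are regressions on $A^\top A-\lambda I$, and lie outside our model of regressions on $A$.

Our proof compares each regression with the auxiliary problem of Gordon's inequality \cite{Gordon,TOH} and conditions on earlier answers in the manner of Bolthausen \cite{Bolt}. The closest work is by Celentano, Cheng, Pananjady and Verchand \cite{CCPV}, who combine these two ideas to derive a state evolution for sequences of smooth, strongly convex--concave updates. An oracle lower bound must also allow discontinuous update rules and arbitrary conditioning. We therefore carry out the comparison on densities, by a computation of Kac--Rice type. The main point is then that each regression contributes at most one \emph{real} pole to a rational function that describes the output.

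Section~\ref{sec:prel} fixes the model and states the main theorem. Section~\ref{sec:rational} contains the approximation theory. Section~\ref{sec:gauss} analyzes convex regressions on a Gaussian matrix, and Section~\ref{sec:main} completes the proof. Section~\ref{sec:nonconvex} treats nonconvex regressions, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prel}
Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathcal T_k$ and $\mathcal U_k$ for the Chebyshev polynomials of the first and second kind. Throughout, $\|A\|\le1$, $B=A^\top A$, $\|\chi\|=1$, and $\lambda,\gamma\in(0,1/2]$. The matrix $P_{(A,\lambda)}$ is the spectral projector of $B$ for $[\lambda,\infty)$.

\subsection{The $(\gamma,\epsilon)$-approximate PCP}
\begin{definition}\label{def:pcp}
A vector $\xi$ is a $(\gamma,\epsilon)$-approximate PCP of $\chi$ if
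$$
\|P_{(A,(1+\gamma)\lambda)}(\xi-\chi)\|\le\epsilon,\qquad
\|(I-P_{(A,(1-\gamma)\lambda)})\xi\|\le\epsilon,\qquad \|\xi\|\le2 .
$$
\end{definition}
The first two conditions are those of \cite{AL,FSS}. Their third condition bounds $\xi$ along each eigenvector with eigenvalue near $\lambda$. We use a norm bound in its place, which the algorithms of those papers also satisfy.

\subsection{Products and regression calls}
An algorithm knows $\lambda,\gamma,\epsilon,\chi$ and the size of $A$, and may perform arbitrary Borel computations with real numbers. It learns about $A$ in two ways. A \emph{product} returns $Bv$ for a chosen vector $v$. A \emph{regression call} submits a function $F(x,z)$ with values in $\R\cup\{+\infty\}$ and returns $(x,Ax)$, where $x$ solves
\begin{equation}\label{eq:reg}
\min_x F(x,Ax).
\end{equation}

\begin{definition}\label{def:calls}
We distinguish three kinds of regression calls.
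\begin{itemize}
\item[(i)] In a \emph{regular call}, $F$ is regular, meaning that it is $C^2$ with $\mu_1I\preceq\nabla^2F\preceq\mu_2I$ for some $0<\mu_1\le\mu_2<\infty$ depending on $F$. The answer is exact.
\item[(ii)] A \emph{convex call} is either a regular call, or consists of a proper lower semicontinuous convex $F$ and a tolerance $\tau>0$. In the latter case $x$ is within $\tau$ of the solution set of \eqref{eq:reg} if that set is nonempty and bounded, and is arbitrary otherwise.
\item[(iii)] In a \emph{general call}, $F$ is lower semicontinuous with bounded sublevel sets, and $x$ is an exact global minimizer.
\end{itemize}
\end{definition}
The numbers $\mu_1,\mu_2,\tau$ may depend in any way on the dimension and on earlier answers. When several answers are permitted, the algorithm must work however they are selected. A ridge regression $v\mapsto(B+\mu I)^{-1}v$ is the regular call with $F(x,z)=\frac12\|z\|^2+\frac\mu2\|x\|^2-\ip vx$.

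\subsection{The main result}
Put
$$
\alpha=\frac{\gamma}{2(1-\lambda)},\qquad \omega=2\sqrt{\lambda(1-\lambda)},\qquad T_*=\frac1\alpha\log\frac1\epsilon .
$$
The \emph{cost} of a run with $r$ regression calls and $m$ products is $r+\omega m$. The cost of an algorithm is the supremum of the costs of its runs.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $c>0$ such that the following statements hold for all $\lambda\in(0,1/2]$ and $\gamma,\epsilon\in(0,c)$.
\begin{enumerate}
\item[(i)] In every dimension, a $(\gamma,\epsilon)$-approximate PCP can be computed deterministically at cost at most $(1+\delta)T_*$ using only products. If $\lambda<1/2$, the same cost is achieved using only ridge regressions with $\mu=\lambda/(1-2\lambda)$.
\item[(ii)] Let $p_0>0$. For all sufficiently large $n$, no randomized algorithm with convex calls and products, of cost at most $(1-\delta)T_*$, returns a $(\gamma,\epsilon)$-approximate PCP with probability at least $p_0$ on every input with $A\in\R^{n\times n}$.
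\end{enumerate}
\end{theorem}

\section{Rational Functions with Real Poles for PCP}\label{sec:rational}
The constants $\alpha$ and $\omega$ come from the change of variable
\begin{equation}\label{eq:mobius}
t(s)=\frac{s-\lambda}{(1-2\lambda)s+\lambda}.
\end{equation}
It maps $[0,1]$ increasingly onto $[-1,1]$, and
\begin{equation}\label{eq:window}
t(\lambda)=0,\qquad t((1\pm\gamma)\lambda)=\frac{\pm\alpha}{1\pm(1-2\lambda)\alpha},\qquad \sqrt{1-t(\infty)^{-2}}=\omega .
\end{equation}

\subsection{The upper bounds}
\begin{lemma}\label{lem:upper}
Let $\delta>0$, and let $\vartheta,\epsilon>0$ be sufficiently small in terms of $\delta$. For every $\phi_0\in(0,\pi)$ there is a polynomial $p$ of degree at most $(1+\delta)\vartheta^{-1}\log(1/\epsilon)$ such that $0\le p\le1$ on $[-1,1]$ and
$$
|p(\cos\phi)-\mathbbm 1(\phi<\phi_0)|\le\epsilon\qquad\text{for }\phi\in[0,\pi],\ |\phi-\phi_0|\ge\vartheta .
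$$
\end{lemma}
\begin{proof}
Multiply the Fej\'er kernel of degree $\lceil1/\vartheta\rceil$ and mass one by the squared Dolph--Chebyshev window $\mathcal T_k(\cos(\phi/2)/\cos(\vartheta/2))^2$, which has degree $k$ in $\cos\phi$. The window is at most $1$ for $\vartheta\le|\phi|\le\pi$. Fix $\eta\in(0,1)$. For small $\vartheta$ the window is at least $\frac14e^{(1-\eta)k\vartheta}$ on $|\phi|\le\eta\vartheta$, where the Fej\'er kernel has mass at least a constant times $\eta$. After normalization, the product therefore has mass $O(\eta^{-1}e^{-(1-\eta)k\vartheta})$ outside $[-\vartheta,\vartheta]$. Convolve it with the indicator of $(-\phi_0,\phi_0)$, taking $k=\lceil(1+\delta/2)\vartheta^{-1}\log(1/\epsilon)\rceil$ and $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If $\cos\phi=2s-1$, then $|d\phi/ds|=(s(1-s))^{-1/2}$. Hence $|s-\lambda|\ge\gamma\lambda$ implies $|\phi(s)-\phi(\lambda)|\ge\omega\alpha/(1+\gamma)$. Apply Lemma~\ref{lem:upper} with this $\vartheta$ and with $\delta/2$, and return $p(2B-I)\chi$.

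If instead $\cos\phi=t(s)$, then \eqref{eq:window} allows $\vartheta=\alpha/(1+\alpha)$, and we return $p(t(B))\chi$. Each multiplication by $t(B)=(1-2\lambda)^{-1}(I-(\lambda+\mu)(B+\mu I)^{-1})$ takes one ridge regression.
\end{proof}

\subsection{A spectral measure concentrated near the threshold}
Let $\beta_0=2\sqrt\lambda$ and $\beta_1=\sqrt{\gamma\beta_0}$. Let $J$ be the symmetric tridiagonal operator on $\ell^2(\{0,1,\dots\})$ with
$$
J_{00}=\beta_0^2,\quad J_{01}=\beta_0\beta_1,\quad J_{11}=1+\beta_1^2,\quad J_{k,k+1}=1\ (k\ge1),\quad J_{kk}=2\ (k\ge2).
$$
Denote by $\nu$ the spectral measure of $J/4$ at the first basis vector $\mathbf e_0$.

\begin{lemma}\label{lem:nu}
The measure $\nu$ is supported in $[0,1]$. In the variable \eqref{eq:mobius} it satisfies
$$
d\nu\ \ge\ \frac1{100}\,\frac{\alpha\sqrt{1-t^2}}{t^2+\alpha^2}\,dt .
$$
\end{lemma}
\begin{proof}
We have $J=(0\oplus J_0)+\beta\beta^\top$, where $\beta=(\beta_0,\beta_1,0,\dots)$ and $J_0$ is the Jacobi matrix of the Marchenko--Pastur law $\rho$ on $[0,4]$. For $x>4$,
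\begin{equation}\label{eq:outlier}
\frac{\beta_0^2}{x}+\beta_1^2\int\frac{d\rho(x')}{x-x'}<\frac{\beta_0^2}4+\frac{\beta_1^2}2\le1 .
\end{equation}
So the rank-one term creates no spectrum above $4$, and $0\preceq J\preceq4I$.

Write $x=2+\zeta+\zeta^{-1}$ with $|\zeta|<1$, and put $\psi=1+\zeta^{-1}$. Two Schur complements give
$$
\ip{\mathbf e_0}{(J-x)^{-1}\mathbf e_0}=\Big(\beta_0^2-x-\frac{\beta_0^2\beta_1^2}{\beta_1^2-\psi}\Big)^{-1}=\frac{\psi-\beta_1^2}{(\beta_0^2-x)\psi+x\beta_1^2}.
$$
For $x\in(0,4)$ the boundary values satisfy $|\psi|^2=x$ and $\Re\psi=x/2$. Taking imaginary parts and setting $x=4s$, we find that $\nu$ has density
$$
\frac{\gamma\lambda^{3/2}\sqrt{(1-s)/s}}{\pi\,[(s-\lambda)^2+2\gamma\sqrt\lambda\,s(\lambda-s)+\gamma^2\lambda s]} .
$$
The middle term in the bracket is at most the sum of the other two. Substituting $s=\lambda(1+t)/(1-(1-2\lambda)t)$ then gives
$$
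d\nu\ge\frac{\alpha\sqrt{1-\lambda}\,\sqrt{(1-t)/(1+t)}}{2\pi\,[t^2+\alpha^2(1+t)(1-(1-2\lambda)t)]}\,dt ,
$$
which implies the claim.
\end{proof}

\subsection{The lower bound for rational functions}
\begin{proposition}\label{prop:rational}
For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $\lambda\in(0,1/2]$ and $\gamma,\epsilon\in(0,c)$. Let $R=p/q$ be a real rational function with $\deg p\le m+r+1$ and $\deg q\le r$, where all zeros of $q$ lie in $\R\setminus(0,1)$. If
\begin{equation}\label{eq:L2}
\int_{(0,1)}R^2\,d\nu\le4\quad\text{and}\quad
\int_{(0,1)\cap\{|s-\lambda|>\gamma\lambda\}}\big(R(s)-\mathbbm 1(s>\lambda)\big)^2\,d\nu\le2\epsilon^2,
\end{equation}
then $r+\omega m>(1-\delta)T_*$.
\end{proposition}
\begin{proof}
Suppose that $r+\omega m\le(1-\delta)T_*$, and regard $R$ as a function of $t$. By Lemma~\ref{lem:nu} and \eqref{eq:L2} it has no pole at $\pm1$. So its poles $t_j$, listed with multiplicity, lie in $(\R\cup\{\infty\})\setminus[-1,1]$. At most $\deg q$ of them come from finite values of $s$, and at most $m+r+1-\deg q$ come from $s=\infty$. By \eqref{eq:window},
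$$
W:=\sum_j\sqrt{1-t_j^{-2}}\le r+\omega m+1 .
$$
Put $\bar\alpha=\alpha/(1-\alpha)$. The second integral in \eqref{eq:L2} covers $\bar\alpha<|t|<1$, and Lemma~\ref{lem:nu} holds with $\bar\alpha$ and $1/200$ in place of $\alpha$ and $1/100$. Fix $K$ so large that $(1+1/K)(1+4/K)(1-\delta/2)<1$, and set $\sigma=(1-\delta/2)\log(1/\epsilon)$. Constants $C$ below depend only on $K$. We take $c$ so small that $2K\bar\alpha\le1/2$.

\emph{Step 1: growth of $R$.} Write $t=(\zeta+\zeta^{-1})/2$ with $|\zeta|\le1$. Let $\mathcal B(\zeta)$ be the Blaschke product whose zeros correspond to the $t_j$. Define $\varrho\in(0,1)$ by $1-\varrho^2=2\varrho\bar\alpha$, so that $t^2+\bar\alpha^2=|1+\varrho^2\zeta^2|^2/(4\varrho^2)$ on the unit circle. The function
$$
f(\zeta)=\frac{\sqrt{\bar\alpha}\,(1-\zeta^2)\,\mathcal B(\zeta)R(t)}{1+\varrho^2\zeta^2}
$$
is analytic on the closed disc, and the first inequality in \eqref{eq:L2} bounds its $H^2$ norm by $C$. Thus $|f(\zeta)|\le C(1-|\zeta|^2)^{-1/2}$. For $|t|\le1/2$ we have
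$$
|1-\zeta^2|\ge1,\qquad 1-|\zeta|^2\ge|\Im t|,\qquad |1+\varrho^2\zeta^2|\le2|t|+2\bar\alpha .
$$
The $j$-th Blaschke factor has modulus one for $t\in[-1,1]$, and its logarithmic derivative with respect to $t$ has modulus
$$
\frac{\sqrt{1-t_j^{-2}}}{|1-t/t_j|\,|1-t^2|^{1/2}} .
$$
Integrating vertically gives $-\log|\mathcal B|\le(1-2K\bar\alpha)^{-2}W|\Im t|$ for $|t|\le2K\bar\alpha$. If $c$ is small, then $(1-2K\bar\alpha)^{-2}\bar\alpha W\le\sigma$. Hence $\widetilde R(x)=R(\bar\alpha x)$ satisfies
\begin{equation}\label{eq:growth}
|\widetilde R(x)|\le C|\Im x|^{-1/2}e^{\sigma|\Im x|}\qquad\text{on the square }|\Re x|,|\Im x|\le K .
\end{equation}

\emph{Step 2: a contour integral.} Slit the square along $[-K,-1]$ and $[1,K]$, and let
$$
\Phi(x)=\exp\Big(-(1+4/K)\,\sigma\sqrt{1-x^2}-2\sigma x^2/K^2\Big),
$$
with the principal square root. On both sides of the slits, $|\Phi|\le1$. Since $\Re\sqrt{1-x^2}\ge|\Im x|$, we have $|\Phi(x)|e^{\sigma|\Im x|}\le e^{-2\sigma}\le\epsilon$ on the four sides of the square. Also, \eqref{eq:L2} and the Cauchy--Schwarz inequality give
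$$
\int_{-K}^{-1}|\widetilde R|\,dx+\int_1^K|\widetilde R-1|\,dx\le C\epsilon .
$$
Apply Cauchy's theorem to $\widetilde R\Phi$ on the left half of the slit square, and to $(\widetilde R-1)\Phi$ on the right half. By \eqref{eq:growth} and the bounds just stated, the integrals of both functions over $[-iK,iK]$ have modulus at most $C\epsilon$. Subtracting them yields
$$
C\epsilon\ \ge\ \int_{-K}^K\Phi(iy)\,dy\ \ge\ \frac2K\exp\big(-(1+1/K)(1+4/K)\sigma\big),
$$
because $\Phi(iy)>0$. The right side is a constant times a fixed power of $\epsilon$ with exponent less than one. This is impossible for small $\epsilon$.
\end{proof}

\section{Convex Regressions on a Gaussian Matrix}\label{sec:gauss}
From now on, a \emph{Gaussian} vector or matrix has independent $N(0,1/n)$ entries in orthonormal bases. For a matrix $H$ we write $\mathbf H=\begin{pmatrix}0&H^\top\\H&0\end{pmatrix}$.

We use the following standard facts. Let $H$ be Gaussian of size $d\times d$, with $n-d$ bounded. For fixed $\eta>0$ and $j\ge1$, uniformly over unit vectors $v,v'$,
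\begin{equation}\label{eq:rmt}
\mathbb P(\|H\|>2+\eta)\le e^{-\Omega(n)},\qquad
\mathbb P\big(|\ip v{\mathcal U_j(\mathbf H/2)v'}|>\eta\big)\le e^{-\Omega(n)} .
\end{equation}
The bilinear form tends to zero in probability by the Marchenko--Pastur law and orthogonal invariance. The exponential rate follows from Gaussian concentration, since the form is Lipschitz on $\{\|H\|\le3\}$.

\subsection{The case of one call}\label{subsec:one}
Let $X,U$ be Euclidean spaces of dimension $d$, where $2\le d\le n$, and let $G:X\to U$ be Gaussian. Let $F$ be regular on $X\times U$ with $\nabla F(0)\ne0$, and let $v(G)$ be its minimizer on the graph of $G$. Define
$$
\Sigma=\{v=(\bar x,\bar z):\ \ip{\nabla F(v)}v=0,\ \bar x\ne0,\ \nabla_zF(v)\ne0\}.
$$
This is a $C^1$ hypersurface, because the derivative of $\ip{\nabla F(v)}v$ in the direction $v$ is positive on it.

Almost surely $v(G)\in\Sigma$. Indeed, $\bar x=0$ forces $\nabla_xF(0)+G^\top\nabla_zF(0)=0$. Likewise, $\nabla_zF(v(G))=0$ forces the graph of $G$ to contain the global minimizer of $F$, which is nonzero. Both events have probability zero.

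For $v\in\Sigma$ put
$$
(x,z)=\frac v{\|\bar x\|},\qquad(-w,u)=\frac{\nabla F(v)}{\|\nabla_zF(v)\|},\qquad\theta=\ip uz=\ip wx .
$$
Then $v(G)=v$ if and only if $Gx=z$ and $G^\top u=w$. Equivalently,
\begin{equation}\label{eq:fiber}
G=zx^\top+uw^\top-\theta ux^\top+H\qquad\text{for some }H:x^\perp\to u^\perp .
\end{equation}
For $v\in\Sigma$ and $b>0$ such that $a:=b+\theta>0$, define
\begin{equation}\label{eq:gh}
\Psi(v,b)=(g,h)=(w-ax,\ z+bu).
\end{equation}
These are the stationarity equations of Gordon's auxiliary problem. They imply
\begin{equation}\label{eq:ab}
\ip hu=a,\qquad\ip gx=-b,\qquad G=hx^\top+ug^\top+H .
\end{equation}

\begin{lemma}\label{lem:inj}
The map $\Psi$ is injective.
\end{lemma}
\begin{proof}
Suppose that $\Psi(v_1,b_1)=\Psi(v_2,b_2)$. If $v_1=v_2$, then $b_1=b_2$. Otherwise we may assume that $F(v_2)\le F(v_1)$. Strict convexity gives $\ip{\nabla F(v_1)}{v_2}=\ip{\nabla F(v_1)}{v_2-v_1}<0$. By \eqref{eq:gh} and \eqref{eq:ab}, this means
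$$
0>\ip{u_1}{z_2}-\ip{w_1}{x_2}=a_1(1-\ip{x_1}{x_2})+b_2(1-\ip{u_1}{u_2})\ge0,
$$
a contradiction.
\end{proof}

The \emph{auxiliary rule} generates a matrix as follows. Draw independent Gaussian vectors $g\in X$ and $h\in U$, and discard the outcome unless $(g,h)$ is in the range of $\Psi$. Set $(v,b)=\Psi^{-1}(g,h)$, draw a Gaussian $H:x^\perp\to u^\perp$, and define $G$ by \eqref{eq:fiber}. Let $\mathbb Q$ be the resulting measure on matrices. Its mass is at most one.

\begin{lemma}\label{lem:one}
There is an absolute constant $C$ such that $\mathbb P(\mathcal E)\le e^{Cn^{2/3}}\mathbb Q(\mathcal E)^{1/2}$ for every Borel set $\mathcal E\subset\{\|G\|\le3\}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the two densities.} Dots denote derivatives along a tangent vector $\dot v$ of $\Sigma$. Let $P_x,P_u$ be the projectors onto $x^\perp,u^\perp$. On the tangent space define
$$
\ell=\ip u{\dot z}-\ip w{\dot x},\qquad\mathsf X=(\dot x,\dot u),\qquad\mathsf Y=(-P_x\dot w,\ P_u\dot z).
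$$
The last two maps take values in $x^\perp\oplus u^\perp$, which has dimension $2d-2$. On $\ker\ell$, differentiating $\ip uz=\ip wx$ also gives $\ip{\dot u}z=\ip{\dot w}x$. Thus the derivatives of the two normalizing factors drop out of $\ip{\dot v}{\nabla^2F(v)\dot v}$, and
$$
\ip{\mathsf X}{\mathsf Y}=\ip{\dot u}{\dot z}-\ip{\dot w}{\dot x}=\frac{\ip{\dot v}{\nabla^2F(v)\dot v}}{\|\bar x\|\,\|\nabla_zF(v)\|}>0\qquad(0\ne\dot v\in\ker\ell).
$$
By counting dimensions, $\mathsf X$ is an isomorphism from $\ker\ell$ onto $x^\perp\oplus u^\perp$. The matrix $D=\mathsf Y(\mathsf X|_{\ker\ell})^{-1}$ has positive definite symmetric part. With $j(v)=|\det(\ell,\mathsf X)|$, for every matrix $M$ we have
\begin{equation}\label{eq:jac}
|\det(\ell,\mathsf Y+M\mathsf X)|=j(v)\,|\det(D+M)| .
\end{equation}

The map $(v,H)\mapsto G$ in \eqref{eq:fiber} is $C^1$ and injective, and it is an isometry on each fiber. Differentiating $Gx=z$ and $G^\top u=w$ shows that the components of $\dot G$ normal to the fiber are
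$$
u^\top\dot Gx=\ell,\qquad(-P_x\dot G^\top u,\ P_u\dot Gx)=\mathsf Y+S_H\mathsf X,\qquad\text{where }S_H=\begin{pmatrix}0&H^\top\\-H&0\end{pmatrix}.
$$
Moreover $\|G\|_F^2=\|z\|^2+\|w\|^2-\theta^2+\|H\|_F^2$. By \eqref{eq:jac} and the change of variables formula, the law of $(v,H)$ under $\mathbb P$ is
\begin{equation}\label{eq:P}
\det(D+S_H)\,\mathfrak m(dv)\,\mathcal N_v(dH).
\end{equation}
Here $\mathcal N_v$ is the Gaussian law on maps $x^\perp\to u^\perp$, and
$$
\mathfrak m(dv)=(n/2\pi)^{d-1/2}\,e^{-n(\|z\|^2+\|w\|^2-\theta^2)/2}\,j(v)\,dv .
$$

Differentiating \eqref{eq:gh} gives
$$
\ip u{\dot h}=\ip u{\dot z}+\dot b,\qquad\ip u{\dot h}+\ip x{\dot g}=\ell,\qquad(-P_x\dot g,\ P_u\dot h)=\mathsf Y+\diag(aI,bI)\mathsf X .
$$
So the Jacobian of $\Psi$ is $j(v)\det(D+\diag(aI,bI))$. Also $\|g\|^2+\|h\|^2=\|z\|^2+\|w\|^2-\theta^2+2ab$. By Lemma~\ref{lem:inj}, the law of $(v,H)$ under $\mathbb Q$ is $q(v)\,\mathfrak m(dv)\,\mathcal N_v(dH)$, where
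$$
q(v)=\sqrt{n/2\pi}\int_{a,b>0}e^{-nab}\det(D+\diag(aI,bI))\,db,\qquad a=b+\theta .
$$

\emph{Step 2: comparison of the determinants.} We claim that for $|\theta|\le3$,
\begin{equation}\label{eq:det}
\big(\mathbb E_H\det(D+S_H)^2\big)^{1/2}\le e^{Cn^{2/3}}q(v).
\end{equation}
Let $\eta=n^{-1/3}$ and $D'=D+\eta I$. A matrix with positive definite symmetric part has positive principal minors, so $0<\det(D+S_H)\le\det(D'+S_H)$. Since $\|(D'+S_H)^{-1}\|\le1/\eta$, the function $\log\det(D'+S_H)$ is $(2\sqrt n/\eta)$-Lipschitz in $H$ for the Frobenius norm. Gaussian concentration and Jensen's inequality therefore bound the left side of \eqref{eq:det} by $e^{4/\eta^2}\,\mathbb E_H\det(D'+S_H)$.

Write $\det(D'+\diag(aI,bI))=\sum_{i,k}c_{ik}a^ib^k$, where all $c_{ik}\ge0$. Expand $\det(D'+S_H)$ in minors of $S_H$. A nonzero minor of $S_H$ is, up to sign, a product of two minors of $H$. If these are different, changing the sign of one row or column of $H$ shows that the product has mean zero. If they coincide and have order $k$, the minor of $S_H$ is principal and has mean $k!/n^k$. Hence
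$$
\mathbb E_H\det(D'+S_H)=\sum_{k<d}c_{kk}\frac{k!}{n^k}\le2n\int_0^2e^{-n\kappa}\sum_{k<d}c_{kk}\kappa^k\,d\kappa .
$$
The inequality is Markov's inequality for a Gamma law of mean $(k+1)/n\le1$. Now substitute $\kappa=ab$ along the line $a=b+\theta$. Then $d\kappa=(a+b)\,db$, where $a+b=\sqrt{\theta^2+4\kappa}<5$, and $(a+\eta)(b+\eta)\le ab+6\eta$. It follows that
$$
\mathbb E_H\det(D'+S_H)\le10n\,e^{6n\eta}\int_{a,b>0}e^{-n(a+\eta)(b+\eta)}\det\big(D+\diag((a+\eta)I,(b+\eta)I)\big)\,db .
$$
The last integral is at most $\sqrt{2\pi/n}\,q(v)$, which proves \eqref{eq:det}.

On $\mathcal E$ we have $|\theta|\le3$. Apply the Cauchy--Schwarz inequality to \eqref{eq:P}, first in $H$ using \eqref{eq:det}, and then in $v$ using $\int q\,d\mathfrak m\le1$. The lemma follows.
\end{proof}

\subsection{The case of adaptive calls}\label{subsec:many}
Let $G$ be a Gaussian $n\times n$ matrix, let $y\in\R^n$ be a fixed unit vector, and set
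\begin{equation}\label{eq:instance}
\widehat A=\begin{pmatrix}\beta_0&\beta_1y^\top\\0&G\end{pmatrix},\qquad A=\widehat A/c_n,\qquad\chi=(1,0,\dots,0)^\top .
\end{equation}
Then $\widehat A^\top\widehat A$ is the sum of $0\oplus G^\top G$ and the rank-one matrix generated by $(\beta_0,\beta_1y)$. For fixed $x>4$, \eqref{eq:rmt} implies that $\ip y{(x-G^\top G)^{-1}y}$ converges in probability to the integral in \eqref{eq:outlier}. So we can choose constants $c_n\to2$ such that $\mathbb P(\|A\|\le1)\to1$.

Consider a deterministic algorithm that makes at most $T_0$ regular calls and products, with $T_0$ independent of $n$. We reveal $G$ in steps. After $t$ steps there are orthonormal vectors $x_1,\dots,x_t$ and orthonormal vectors $u_1,\dots,u_t$ in $\R^n$, with orthogonal complements $X_t$ and $U_t$. Everything about $G$ is known except its compression $G_t:X_t\to U_t$. Thus $A=A_t+G_t/c_n$ with $A_t$ known, where $\R^n$ is identified with the last $n$ coordinates of $\R^{n+1}$. Step $t$ takes one of two forms.

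\emph{A regular call.} For $x\in X_{t-1}$ and $z\in U_{t-1}$, put
$$
\widetilde F(x,z)=\min_{x'\perp X_{t-1}}F\big(x+x',\ A_{t-1}(x+x')+z/c_n\big).
$$
This function is regular, since regularity is preserved by injective linear substitutions and by partial minimization. Its minimizer $v_t$ on the graph of $G_{t-1}$ determines the answer. If $\nabla\widetilde F(0)=0$, then $v_t=0$ is known in advance and we skip the call. Otherwise we reveal $v_t$, and obtain $x_t,u_t,z_t,w_t,\theta_t$ as in Subsection~\ref{subsec:one}.

\emph{A product $Bv$.} Let $x_t$ be the normalized projection of $v$ onto $X_{t-1}$, and reveal $z_t=G_{t-1}x_t$. This determines $Av$. Let $u_t$ be the normalized projection of $Av$ onto $U_{t-1}$, and reveal $w_t=G_{t-1}^\top u_t$. This determines $Bv$. If a projection vanishes, any unit vector of the subspace is used. Put $\theta_t=\ip{u_t}{z_t}$.

Let $T\le T_0$ be the number of steps. We work in $\R^n\oplus\R^n$. The vectors $y,x_t,w_t$, and the vector $\xi'$ of the last $n$ coordinates of the output, lie in the first summand. The vectors $u_t,z_t$ lie in the second. Define
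$$
K_t=\operatorname{span}\{y,\ x_i,u_i,z_i,w_i:i\le t\},\qquad K=K_T+\R\xi',\qquad H=G_T,
$$
and let $\Pi$ be the projector onto $X_T\oplus U_T$.

\begin{lemma}\label{lem:many}
Fix $\eta>0$ and $j_0\ge1$. With probability tending to one, uniformly over such algorithms, the following statements hold.
\begin{enumerate}
\item[(i)] There are numbers $a_t,b_t$ with $a_t-b_t=\theta_t$, where $a_t,b_t>0$ for a call and $b_t=0$ for a product, such that $g_t=w_t-a_tx_t$ and $h_t=z_t+b_tu_t$ have norms in $(1-\eta,1+\eta)$ and have projections onto $K_{t-1}$ of norm less than $\eta$.
\item[(ii)] $|\ip v{\mathcal U_j(\mathbf H/2)\Pi v'}|\le\eta\|v\|\|v'\|$ for all $v,v'\in K$ and $1\le j\le j_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a measure $\mathbb Q_t$ on matrices $G$ as follows. In the first $t$ steps, generate each $v_i$ by the auxiliary rule, and generate each product as if the unknown compression were Gaussian. Then draw the remaining compression from the Gaussian law. By \eqref{eq:fiber}, the true run on the resulting $G$ reproduces the generated steps. Note that $\mathbb Q_0=\mathbb P$.

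Let $\mathcal E$ be the set of $G$ with $\|G\|\le3$ for which (i) or (ii) fails. Condition on the first $t-1$ steps. If step $t$ is a product, or the algorithm has stopped, the conditional measures under $\mathbb Q_{t-1}$ and $\mathbb Q_t$ agree by Gaussian conditioning. If it is a call, Lemma~\ref{lem:one} applies to them. Integrating over the first $t-1$ steps with the Cauchy--Schwarz inequality gives $\mathbb Q_{t-1}(\mathcal E)\le e^{Cn^{2/3}}\mathbb Q_t(\mathcal E)^{1/2}$. Therefore
$$
\mathbb P(\mathcal E)\le e^{2Cn^{2/3}}\,\mathbb Q_{T_0}(\mathcal E)^{2^{-T_0}} .
$$
In the construction of $\mathbb Q_{T_0}$, each $g_t$ and $h_t$ is drawn, given the earlier steps, as a Gaussian vector in a subspace of bounded codimension. The matrix $H$ is Gaussian given all steps, and $\dim K\le4T_0+2$. Discarding outcomes only decreases the measure. Gaussian tail bounds and \eqref{eq:rmt} thus give $\mathbb Q_{T_0}(\mathcal E)\le e^{-\Omega(n)}$. Since $\mathbb P(\|G\|>3)\to0$, the lemma follows.
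\end{proof}

\section{Convex Regressions, Ridge Regression and Polynomials in PCP}\label{sec:main}
We now show that the part of the output that correlates with functions of $B$ applied to $\chi$ is described by a rational function with real poles.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $c$ from Proposition~\ref{prop:rational}. Suppose that algorithms as in the statement exist in arbitrarily large dimensions $n+1$. They make at most $T_0=\lceil T_*/\omega\rceil$ queries. We run them on the instance \eqref{eq:instance}, defining them arbitrarily, within their budget, on answers that cannot occur when $\|A\|\le1$.

\emph{Step 1: reduction to regular calls.} Let $F$ be proper, lower semicontinuous and convex. Its Moreau envelopes
$$
E_k(v)=\min_{v'}\Big(F(v')+\frac k2\|v-v'\|^2\Big)
$$
increase pointwise to $F$ and have $k$-Lipschitz gradients. Convolve $E_k$ with a smooth symmetric probability density supported in the ball of radius $1/k$, and add $\|v\|^2/k$. The result $F_k$ is regular, and $0\le F_k-E_k\le(1+\|v\|^2)/k$.

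Suppose that the solution set of \eqref{eq:reg} is nonempty and bounded. The set of points at distance $\tau$ from it is compact. By monotone convergence and compactness, on that set $E_k(x,Ax)$ eventually exceeds the optimal value by a fixed amount. At a solution, $F_k(x,Ax)$ tends to the optimal value. By convexity, the minimizer of $F_k(x,Ax)$ is therefore a permitted answer for all large $k$.

We replace the nonregular calls, in order, by calls $F_k$, choosing each $k$ so that the answer is permitted with probability at least $1-p_0/(4T_0)$. After fixing the random seed, we obtain a deterministic algorithm with regular calls that succeeds with probability at least $p_0/2$ for large $n$.

\emph{Step 2: passage to a limit.} Put $y_k=\mathcal U_k(\mathbf G/2)y$, so that $\mathbf Gy_k=y_{k+1}+y_{k-1}$ with $y_{-1}=0$. By \eqref{eq:rmt} and the product formula for the $\mathcal U_k$, these vectors are asymptotically orthonormal in probability. Let $\eta\to0$ and $j_0\to\infty$ slowly in Lemma~\ref{lem:many}. We can then select one matrix $G$ for each $n$ so that $\|A\|\le1$, the algorithm succeeds, the $y_k$ are asymptotically orthonormal, and the conclusions of that lemma hold with errors $o(1)$.

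Pass to a subsequence on which the sequence of step types is constant, with $r$ calls and $m$ products, and on which all the bounded inner products used below converge. Then $T=m+r$ and $r+\omega m\le(1-\delta)T_*$.

\emph{Step 3: a recurrence for the output.} Define
$$
N=\sum_{t=1}^T\big(h_tx_t^\top+g_tu_t^\top\big).
$$
The identities \eqref{eq:ab} hold for both types of step. Together with Lemma~\ref{lem:many}(i), they give
$$
\mathbf G=N+N^\top+\mathbf H,\qquad N\Pi=0,\qquad N^\top N=I-\Pi+o(1),\qquad N^\top y=o(1).
$$
Put $f_{j,i}=\mathcal U_j(\mathbf H/2)\Pi N^iy$. We claim that for each fixed $k\ge0$,
\begin{equation}\label{eq:fock}
y_k=N^ky+\sum_{j=1}^kf_{j,k-j}+o(1).
\end{equation}
For $j\ge1$ we have $Nf_{j,i}=0$, and $N^\top f_{j,i}=o(1)$ by Lemma~\ref{lem:many}(ii). Hence $\mathbf Gf_{j,i}=f_{j+1,i}+f_{j-1,i}+o(1)$. Also $\mathbf Gy=Ny+f_{1,0}+o(1)$, and for $k\ge1$,
$$
\mathbf GN^ky=N^{k+1}y+N^{k-1}y-f_{0,k-1}+f_{1,k}+o(1).
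$$
So the right side of \eqref{eq:fock} satisfies the recurrence for $y_k$ up to $o(1)$, and the claim follows by induction. Using Lemma~\ref{lem:many}(ii) again, we get $\ip{\xi'}{y_k}=\ip{\xi'}{N^ky}+o(1)$.

The vector $N^2y$ is a bounded linear combination of the $g_t$. Moreover $N^2g_j=\sum_i\Gamma_{ij}g_i$, where
$$
\Gamma_{ij}=\sum_t\ip{u_i}{h_t}\ip{x_t}{g_j}.
$$
By Lemma~\ref{lem:many}(i), $\ip{u_i}{h_t}\to0$ for $i<t$, and $\ip{x_t}{g_j}\to0$ for $t<j$. Thus the limit of $\Gamma$ is \emph{triangular}. By \eqref{eq:ab}, its diagonal entries are $-\kappa_t$, where
$$
\kappa_t=\lim a_tb_t\in[0,1],\qquad\text{and }\kappa_t=0\text{ for a product}.
$$
In $\R^{n+1}$ put $e_0=\chi$ and $e_{k+1}=(0,y_{2k})$, and let $\hat\xi_k=\lim\ip\xi{e_k}$. Bessel's inequality gives $\|\hat\xi\|_{\ell^2}\le2$. For $k\ge2$, the number $\hat\xi_k$ is a fixed linear functional of $(\lim\Gamma)^{k-2}$. Let $\mathsf L$ be the shift $(\mathsf L\hat\xi)_k=\hat\xi_{k+1}$. The Cayley--Hamilton theorem yields
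\begin{equation}\label{eq:rec}
\Big(\prod_{t=1}^T(\mathsf L+\kappa_t)\,\hat\xi\Big)_k=0\qquad(k\ge2).
\end{equation}

\emph{Step 4: the rational function.} The recurrence for $y_k$ and \eqref{eq:instance} give $4Be_k=\sum_jJ_{jk}e_j+o(1)$. Since $\mathbf e_0$ is cyclic for $J$, we can write $\hat\xi=R(J/4)\mathbf e_0$ with $\|R\|_{L^2(\nu)}\le2$. For every polynomial $\varphi$, and hence for every continuous $\varphi$,
\begin{equation}\label{eq:limits}
\ip\chi{\varphi(B)\chi}\to\int\varphi\,d\nu,\qquad\ip\xi{\varphi(B)\chi}\to\int R\varphi\,d\nu .
\end{equation}
If $\varphi$ is supported in $\{|s-\lambda|>\gamma\lambda\}$, Definition~\ref{def:pcp} gives
$$
|\ip{\xi-P_{(A,\lambda)}\chi}{\varphi(B)\chi}|\le\sqrt2\,\epsilon\,\|\varphi(B)\chi\|.
$$
Taking limits with \eqref{eq:limits}, and then the supremum over $\varphi$, shows that $R$ satisfies \eqref{eq:L2}.

In rows $k\ge2$ the operator $J$ acts as $\mathsf L+2+\mathsf L^{-1}$, and
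$$
\kappa(\mathsf L+2+\mathsf L^{-1})+(1-\kappa)^2=(\kappa+\mathsf L^{-1})(\mathsf L+\kappa).
$$
Let $q(s)=\prod_{t=1}^T\big(4\kappa_ts+(1-\kappa_t)^2\big)$. By \eqref{eq:rec}, the sequence $q(J/4)\hat\xi$ vanishes at all indices $k\ge T+2$. It therefore equals $p(J/4)\mathbf e_0$ for a polynomial $p$ of degree at most $T+1$. So $R=p/q$ holds $\nu$-almost everywhere on $(0,1)$, where $\deg q\le r$ and all zeros of $q$ lie in $(-\infty,0]$. Proposition~\ref{prop:rational} gives $r+\omega m>(1-\delta)T_*$, a contradiction.
\end{proof}

In this proof, a call with $0<\kappa_t<1$ contributes the same pole as a ridge regression with $\mu=(1-\kappa_t)^2/(4\kappa_t)$. We can now make the comparison proposed in \cite{FSS} over all algorithms in our model.

\begin{corollary}\label{cor:cost}
Suppose that a product has price $1$ and a convex call has price $C\ge1$. As $\gamma,\epsilon\to0$, uniformly in $\lambda\in(0,1/2]$, the least worst-case price at which a $(\gamma,\epsilon)$-approximate PCP can be computed in all dimensions with probability $2/3$ is
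$$
(1+o(1))\,\min\Big\{C,\ \frac1{2\sqrt{\lambda(1-\lambda)}}\Big\}\,\frac{2(1-\lambda)}\gamma\log\frac1\epsilon .
$$
\end{corollary}
\begin{proof}
Combine the inequality $Cr+m\ge\min\{C,1/\omega\}(r+\omega m)$ with Theorem~\ref{thm:main}.
\end{proof}

The comparison in \cite{FSS} takes $C=2$ and selects ridge regression when $\lambda$ is below a number that tends to $1/9$ as $\gamma\to0$. With the same price, Corollary~\ref{cor:cost} places the crossover between optimal algorithms at $\lambda=(2-\sqrt3)/4\approx0.067$.

\section{Nonconvex Regressions}\label{sec:nonconvex}
We turn to the general calls of Definition~\ref{def:calls}(iii).

\subsection{The deterministic case}
The next proof extends the method of resisting rotations \cite{Nem}. The adversary answers each call with the rotation that gives the \emph{smallest} optimal value.

\begin{theorem}\label{thm:det}
For every $\delta\in(0,1)$ there is $c>0$ such that, for $\lambda\in(0,1/2]$, $\gamma,\epsilon\in(0,c)$ and all sufficiently large $n$, the following holds. Every deterministic algorithm with general calls and products that returns a $(\gamma,\epsilon)$-approximate PCP on all $n\times n$ inputs has cost greater than $(1-\delta)T_*$.
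\end{theorem}
\begin{proof}
Suppose that cheaper algorithms exist for arbitrarily large $n$. Choose probability measures $\nu_n$ on $(0,1)$, with at most $n/2$ atoms, that converge weakly to $\nu$. Start with a pair $(A,\chi)$ for which $B$ has spectral measure $\nu_n$ at $\chi$, and for which $\ker B$ and $\ker(I-B)$ have dimension at least $\lfloor n/4\rfloor$. Write $Z$ for the sum of these two kernels.

The adversary keeps a current matrix $A$ and a subspace $V\ni\chi$ of bounded dimension, initially $\R\chi$. The \emph{candidates} are the matrices $O_2AO_1^\top$, where $O_1$ and $O_2$ are orthogonal and fix $V$ and $AV$ pointwise, respectively. All candidates will be consistent with all answers. After $k$ queries we also maintain
\begin{equation}\label{eq:inv}
V\subset\{(p/q)(B)\chi:\deg p\le k\}+Z,
\end{equation}
where $q$ has one factor $\eta s+(1-\eta)(1-s)$, with $\eta\in[0,1]$, for each call. Functions of $B$ are applied on $Z^\perp$. Replacing $A$ by a candidate preserves both \eqref{eq:inv} and the set of candidates.

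For a product $Bv$, pass to a candidate for which the component of $v$ orthogonal to $V$ lies in $\ker B$. Return $Bv$, and add $v$ and $Bv$ to $V$.

For a call, minimize $F(x,A'x)$ jointly over $x$ and the compact set of candidates $A'$. Rename an optimal pair as $(x^*,A)$. Consider the convex forms $Q_1(x)=\ip x{Bx}$ and $Q_2(x)=\ip x{(I-B)x}$ on the affine space $x^*+(V+BV)^\perp$. Let $x'$ minimize $Q_1+Q_2$ on this space subject to $Q_i(x')\le Q_i(x^*)$ for $i=1,2$. Then $x'$ is Pareto optimal. By separation, it minimizes $\eta Q_1+(1-\eta)Q_2$ on the affine space for some $\eta\in[0,1]$. Hence
$$
\big(\eta B+(1-\eta)(I-B)\big)x'\in V+BV .
$$
Add to $x'$ vectors of $\ker(I-B)$ and of $\ker B$, orthogonal to $V$ and $x'$, so that the sum $x''$ satisfies $Q_i(x'')=Q_i(x^*)$ for $i=1,2$. The vectors $x''$ and $x^*$ have equal norms and equal projections onto $V$. The vectors $Ax''$ and $Ax^*$ have equal norms and equal projections onto $AV$. So there are $O_1,O_2$ as above with $O_1x''=x^*$ and $O_2Ax''=Ax^*$.

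Replace $A$ by $O_2AO_1^\top$, which leaves $Ax^*$ unchanged. Return $(x^*,Ax^*)$ and add $x^*$ to $V$. Now \eqref{eq:inv} holds with one more factor in $q$. Every later candidate is one of the previous candidates and has the same value at $x^*$, so $x^*$ remains a global minimizer for it.

At the end, pass to a candidate for which the component of the output orthogonal to $V$ lies in $\ker B$. Then $\xi\in(p_n/q_n)(B)\chi+Z$, and $p_n/q_n$ satisfies \eqref{eq:L2} with $\nu_n$ in place of $\nu$. Since $|q_n|\le1$ on $[0,1]$, the polynomials $p_n$ are bounded in $L^2(\nu_n)$. Their degrees are bounded and $\nu$ has infinite support, so their coefficients are bounded. Along a subsequence, $m$ and $r$ are constant, and $p_n$ and the factors of $q_n$ converge. Then $p_n/q_n$ converges locally uniformly on $(0,1)$, and its limit satisfies \eqref{eq:L2}. This contradicts Proposition~\ref{prop:rational}.
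\end{proof}

\subsection{The randomized case}
We use Falconer's theorem on sets with prescribed projections \cite{Fal}, in the following form. Let $0<k<N$, and let a set $E_L\subset L$ be given for each $k$-dimensional subspace $L$ of $\R^N$, with $\{(L,v):v\in E_L\}$ Borel. Then there is a Borel set $S\subset\R^N$ whose orthogonal projection onto $L$ differs from $E_L$ by a set of $k$-dimensional measure zero, for almost every $L$.

\begin{theorem}\label{thm:one}
For every matrix size and all $\lambda,\gamma\in(0,1/2]$ and $\epsilon>0$, some randomized algorithm with exact real arithmetic makes one general call and no products, and returns a $(\gamma,\epsilon)$-approximate PCP with probability at least $0.99$ on every input.
\end{theorem}
\begin{proof}
Let $A$ have size $n\times d$. Partition $[-2,2]^{n\times d}$ into finitely many Borel cells $\mathcal C_j$ of diameter at most $\tau$. For a matrix $M$, let $L_M\subset\R^{d+n}$ be the orthogonal complement of its graph. The map $M\mapsto L_M$ is a chart of the Grassmannian. The plane $\Lambda(M,b)=\{(x,Mx+b):x\in\R^d\}$ meets a set $S$ exactly when the projection of $(0,b)$ onto $L_M$ lies in the projection of $S$. The former projection is a linear isomorphism in $b$.

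For each $j$, apply Falconer's theorem with $E_{L_M}$ equal to the closed ball of radius $\sqrt n$ in $L_M$ when $M\in\mathcal C_j$, and with all other $E_L$ empty. We obtain Borel sets $S_j$ such that, for almost every $(M,b)$ with $b\in[-1,1]^n$, the plane $\Lambda(M,b)$ meets $S_j$ if and only if $M\in\mathcal C_j$. Choose a point of intersection measurably and apply Lusin's theorem. This replaces the $S_j$ by compact subsets for which the ``if'' part fails only on a set of pairs $(M,b)$ of total measure at most $0.01$.

The algorithm draws a matrix $C$ and a vector $b$ with independent entries uniform on $[-1,1]$. It submits the function $F(x,z)$ that is $0$ if $(x,z+Cx+b)\in\bigcup_jS_j$ and $+\infty$ otherwise. For every $A$, the pair $(A+C,b)$ has density at most one. So with probability at least $0.99$ the answer identifies the cell that contains $A+C$. This gives a matrix $\widetilde A$ within $\tau$ of $A$.

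Let $\varphi:\R\to[0,1]$ be continuous and equal to $\mathbbm 1(s>\lambda)$ for $|s-\lambda|\ge\gamma\lambda$. By uniform continuity, $\varphi(\widetilde A^\top\widetilde A)\chi$ satisfies Definition~\ref{def:pcp} if $\tau$ is small enough.
\end{proof}

This procedure is not practical. It shows that convexity cannot be dropped from Theorem~\ref{thm:main}(ii), and that determinism cannot be dropped from Theorem~\ref{thm:det}.

\section{Conclusion}\label{sec:conclusion}
For PCP as in Definition~\ref{def:pcp}, with $\lambda\le1/2$, small $\gamma,\epsilon$ and large dimension, one convex regression is worth $1/(2\sqrt{\lambda(1-\lambda)})$ products to leading order. For $\lambda<1/2$ a single fixed ridge parameter achieves this value, so changing the loss or the penalty cannot reduce the leading number of calls.

These results count queries and do not bound running time. We have not made the required dimension explicit. Our hard instances have eigenvalues between $(1-\gamma)\lambda$ and $(1+\gamma)\lambda$, and we do not prove the lower bounds under a promise that this interval is empty. The sharp constant for $\lambda>1/2$ is also not treated here.

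\end{document}
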